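# The exact constant in adaptive estimation of bandable covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandable covariance matrix can be estimated at the minimax rate under the spectral norm without knowing how fast its entries decay. Existing results leave the constant in front of this rate unspecified. We find the smallest constant that an adaptive estimator can have when the rate depends on the decay exponent. A single estimator attains it over all the bandable classes and remains rate optimal in every dimension. The estimator thresholds the spectra of tapered blocks of the sample covariance matrix and then solves a matrix completion problem. We also show that a strictly smaller constant is attainable when the class is known, so adaptation has a price in the constant.

*Key words:* adaptive estimation, covariance matrix, exact constant, spectral norm, spiked random matrix.

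## 1. Introduction

When variables have a natural order, the covariances between distant variables are often small. This structure allows the covariance matrix to be estimated even when the dimension far exceeds the sample size.

Suppose that $X^{(1)},\dots,X^{(n)}$ are independent $N(\mu,\Sigma)$ vectors in $\mathbb R^p$, with sample covariance matrix $\bar\Sigma$. Write $\|\cdot\|$ for the spectral norm. For $\alpha,M>0$ and $M_0>1$, Bickel and Levina (2008) introduced the class
$$
\mathcal C_\alpha=\mathcal C_\alpha(M_0,M)=\Big\{\Sigma:\ \max_i\sum_{j:|i-j|\ge k}|\sigma_{ij}|\le Mk^{-\alpha}\ \ \forall k\ge1,\quad M_0^{-1}I\preceq\Sigma\preceq M_0I\Big\}.
$$
Cai, Zhang and Zhou (2010) found the minimax rate over $\mathcal C_\alpha$ and attained it by a taper that depends on $\alpha$. Cai and Yuan (2012, Theorem 3.1) removed this dependence. Their block thresholding estimator satisfies
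$$
\sup_{\Sigma\in\mathcal C_\alpha}\mathbb E\|\hat\Sigma-\Sigma\|^2\le C\min\Big\{n^{-2\alpha/(2\alpha+1)}+\frac{\log p}{n},\ \frac pn\Big\}\tag{1.1}
$$
for all $\alpha,M_0,M$, with $C$ free of $n$ and $p$. We call an estimator with this property *rate adaptive*.

Xiao and Bunea (2014) later showed that banding also attains the minimax rate. Data-driven bandwidths were studied by Sun, Chen and Qiu (2026), and Huang, Ing and Tsay (2026) proved (1.1) for banding and tapering with a selected bandwidth. The rate theory has been extended to contaminated data (Chen, Gao and Ren, 2018), heavy tails (Ke et al., 2019) and covariance operators (Al-Ghattas et al., 2024). To our knowledge, the best constant in (1.1) has not been identified.

This paper identifies it. Put $k_*=n^{1/(2\alpha+1)}$ and
$$
r_n=\kappa\, n^{-\alpha/(2\alpha+1)},\qquad 
\kappa=(\alpha+1)M\left(\frac{(2\alpha+1)M_0^2}{\alpha^2(\alpha+1)M^2}\right)^{\alpha/(2\alpha+1)}.
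$$
For instance, $\kappa=(12MM_0^2)^{1/3}$ when $\alpha=1$. The rate in (1.1) is free of $\alpha$ if $p=O(k_*)$ or $k_*=O(\log p)$, so the main regime is
$$
\log p=o(k_*),\qquad p/k_*\to\infty .\tag{1.2}
$$
It includes $p=n^\gamma$ for every $\gamma\ge1$ and every $\alpha$. We prove that under (1.2),
$$
\min_{\tilde\Sigma\ \text{rate adaptive}}\ \limsup_{n\to\infty}\ n^{2\alpha/(2\alpha+1)}\sup_{\Sigma\in\mathcal C_\alpha}\mathbb E\|\tilde\Sigma-\Sigma\|^2=\kappa^2,\tag{1.3}
$$
and that one estimator attains the minimum for all $(\alpha,M_0,M)$. We also prove that the ordinary minimax constant is strictly less than $\kappa^2$. Hence no estimator is asymptotically minimax, constant included, over both $\mathcal C_\alpha(M_0,M)$ and $\mathcal C_{\alpha'}(M_0,M)$ with $\alpha'>\alpha$.

The construction rests on one observation. After a central band and a few large entries are removed, a bandable matrix is locally close to a matrix of low rank. Tapered noise whose rows have total variance $s^2$ has norm about $2s$, but a low-rank signal can be recovered from it with error $s$.

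Several ingredients come from earlier work.

- Averaging over sliding windows is due to Cai, Zhang and Zhou (2010), and we use the norm compression inequality of Cai and Yuan (2012).
- The recovery of spikes goes back to Baik, Ben Arous and Péché (2005) and Benaych-Georges and Nadakuditi (2011). Our argument through spectral measures follows Noiry (2019) and Au (2023), who treat fixed rank. Shrinkage in spiked covariance models is studied by Donoho, Gavish and Johnstone (2018) and Donoho and Feldman (2022).
- The completion formula is from the theory of Parrott (1978) and Davis, Kahan and Weinberger (1982). We estimate its terms by products of independent matrices, in the spirit of Kong and Valiant (2017).
- The block size is chosen by the method of Lepskii (1991). The lower bound uses a second moment argument like those of Perry et al. (2018).

Section 2 constructs the estimator. Section 3 states the main results and the tools behind them. Section 4 discusses their scope, and Section 5 contains the proofs.

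## 2. Blockwise spectral thresholding

We write $\circ$ for the entrywise product, $\|\cdot\|_{\rm F}$ for the Frobenius norm and $\|\cdot\|_{\ell_1}$ for the largest absolute row sum. A *GOE matrix* is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it.

### 2.1. Construction of blocks and masks

Fix integers $k\ge1$ and $L\ge9$, and put $m=Lk$. Extend the observations by zeros to vectors indexed by $\mathbb Z$, and let $I_u=\{(u-1)k+1,\dots,uk\}$. The *central part* $A^{\rm c}$ of a matrix $A$ keeps the blocks $I_u\times I_v$ with $|u-v|\le1$ and is zero elsewhere.

A *window* is a union of $L$ consecutive intervals $I_u$ that meets $\{1,\dots,p\}$. Inside a window we use the cyclic distance $d(u,v)=\min(|u-v|,L-|u-v|)$. A *mask* is an $m\times m$ matrix $T$ whose entries on $I_u\times I_v$ all equal $T_{(d(u,v))}$, where
$$
T_{(0)}=T_{(1)}=0,\qquad T_{(d)}\in\{0,1/L,\dots,1\}\quad(d\ge2).
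$$
The number $s_T=(m^{-1}\sum_jT_{ij}^2)^{1/2}$ does not depend on $i$, and $L^{-3/2}\le s_T\le1$ if $T\ne0$. Let $O$ be the mask with $T_{(d)}=1$ for all $d\ge2$.

### 2.2. Thresholding and completion

Consider one window, with covariance matrix $S$. Given $\tau\in(0,1/2]$, we estimate $\Theta=O\circ S$ as follows.

Put $J=2L^2+1$. Split the sample into groups $g=0,\dots,J$ of sizes $n_g+1$, where $n_1=\dots=n_J=\lfloor n/(LJ)\rfloor$. Let $\bar S_g$ be the sample covariance matrix of group $g$ in the window. Set $\nu_0=(1-1/L)^{-1/2}$, and $\nu_g=\sqrt{LJ}$ for $g\ge1$.

(a) *Equalize the noise.* Let $E_g=\bar S_g^{1/2}$ and $F_g=(\|\bar S_g\|I-\bar S_g)^{1/2}$. Independently draw matrices $N_g$ with i.i.d. $N(0,1)$ entries and GOE matrices $N_g'$. With $\hat\omega=\|\bar S_0\|\sqrt{m/n}$, put
$$
Z_g=\hat\omega^{-1}\,O\circ\big\{\bar S_g+n_g^{-1/2}(E_gN_gF_g+F_gN_g^{\sf T}E_g+F_gN_g'F_g)\big\}.
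$$

(b) *Remove large entries.* Obtain $\hat\Gamma$ by applying $x\mapsto\operatorname{sgn}(x)(|x|-\tau)_+$ to each entry of $Z_0$. Put $Y_g=Z_g-\hat\Gamma$.

(c) *Threshold the spectra.* For each mask $T\ne0$, take the eigenvectors of $T\circ Y_0$ whose eigenvalues exceed $(2+L^{-3})\nu_0s_T$ in modulus. Let $P$ be the orthogonal projection on the span of all these vectors, and let $Q=I-P$.

(d) *Complete.* For a symmetric matrix $\Delta$ and $\rho>0$, define
$$
B_\rho=P\Delta P+\sum_{i=1}^{L^2}\rho^{-2i}P\Delta(Q\Delta)^{2i}P,\qquad H_\rho=P(\Delta-B_\rho)^{2L^2}P.\tag{2.1}
$$
Substituting $Q=I-P$ and expanding expresses both as fixed noncommutative polynomials in $D_j=P\Delta^jP$, $1\le j\le J$. Let $\hat B_\rho$ and $\hat H_\rho$ be the values of these polynomials at $\hat D_j=PY_1\cdots Y_jP$. Choose $\hat\rho\in\{1/L,2/L,\dots,2\}$ to minimize $\|\hat H_\rho\|$, and let $\hat B$ be the symmetric part of $\hat B_{\hat\rho}$.

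The window estimate is $\hat\Theta=\hat\omega(\hat\Gamma+\hat B)$. Extend each window estimate by zeros, and let $\hat\Sigma_{k,L}$ be the restriction to $\{1,\dots,p\}^2$ of
$$
\bar\Sigma^{\rm c}+\frac1L\sum_{\rm windows}\hat\Theta .
$$

### 2.3. Choice of the block size

Theorem 3.4 below supplies numbers $\tau_L,c_L\in(0,1/2]$ that depend only on $L$. We take $\tau=\tau_L$.

Put $\ell=\lceil\log(np)\rceil$ and $k_j=2^j\ell$. Let $j_0$ be the least integer with $2^{j_0}c_9\ge9$, and set $L_{j_0}=9$. For $j>j_0$, set $L_j=L_{j-1}+1$ if this value satisfies
$$
c_{L_j}\min(2^j,\log n)\ge L_j,\tag{2.2}
$$
and set $L_j=L_{j-1}$ otherwise. Then $L_j\to\infty$ as $\min(j,n)\to\infty$.

Extreme cases are handled directly. If $\log p>n$, put $\hat\Sigma=0$. Otherwise, if $p\le\log n$, or $\ell>n/\log^2n$, or $\log n<2^{j_0}$, put $\hat\Sigma=\bar\Sigma^{\rm c}$ with $k=\ell$.

In the remaining case, let $\mathcal K=\{j\ge j_0:k_j\le n/\log n\}$. Write $\hat\Sigma_j=\hat\Sigma_{k_j,L_j}$ and $z_j=(k_j\log L_j/n)^{1/2}$, and select
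$$
\hat\jmath=\min\{j\in\mathcal K:\ \|\hat\Sigma_j-\hat\Sigma_{j'}\|\le z_{j'}\text{ for all }j'\in\mathcal K,\ j'>j\}.
$$
The estimator $\hat\Sigma$ is $\hat\Sigma_{\hat\jmath}$ after two safeguards:

1. If $p\le n/\log n$ and $\|\hat\Sigma_{\hat\jmath}-\bar\Sigma\|>15\|\bar\Sigma\|\sqrt{p/n}$, replace it by $\bar\Sigma$.
2. If the result has norm greater than $n$, replace it by $0$.

No step uses $\alpha$, $M_0$ or $M$.

## 3. Sharp adaptivity

Define
$$
R_n(\Sigma)=\inf_t\Big\{\|\Sigma\|\Big(\frac2n\int_0^\infty t^2\Big)^{1/2}+\max_i\sum_j\big(1-t(|i-j|)\big)|\sigma_{ij}|\Big\},
$$
where the infimum is over all nonincreasing $t:[0,\infty)\to[0,1]$.

**Theorem 3.1.** *For all $\alpha,M>0$ and $M_0>1$, the estimator $\hat\Sigma$ satisfies (1.1) for all $n\ge2$ and $p\ge1$. If $\log p=o(k_*)$, then uniformly over $\Sigma\in\mathcal C_\alpha(M_0,M)$,*
$$
\big(\mathbb E\|\hat\Sigma-\Sigma\|^2\big)^{1/2}\le R_n(\Sigma)+o(r_n)\le(\kappa+o(1))\,n^{-\alpha/(2\alpha+1)}.
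$$

**Theorem 3.2.** *Let $p/k_*\to\infty$. Suppose that an estimator $\tilde\Sigma$ satisfies*
$$
\|\tilde\Sigma-\lambda I\|/r_n\to0\ \text{ in probability under }N(0,\lambda I),\quad\text{for each }\lambda\in(M_0^{-1},M_0).\tag{3.1}
$$
*Then $\liminf_n r_n^{-2}\sup_{\Sigma\in\mathcal C_\alpha}\mathbb E\|\tilde\Sigma-\Sigma\|^2\ge1$.*

Under (1.2), condition (3.1) holds as soon as $\tilde\Sigma$ satisfies (1.1) on one class $\mathcal C_{\alpha'}(M_0,M)$ with $\alpha'>\alpha$. The two theorems therefore give (1.3). The next result shows that (3.1) cannot be dropped.

**Theorem 3.3.** *For each $\alpha>0$ there is $\gamma_\alpha<1$ such that, if $\log p=o(k_*)$,*
$$
\limsup_{n\to\infty}\ r_n^{-2}\inf_{\tilde\Sigma}\sup_{\Sigma\in\mathcal C_\alpha}\mathbb E\|\tilde\Sigma-\Sigma\|^2\le\gamma_\alpha^2 .
$$

*Remark.* The estimator $\hat\Sigma$ uses auxiliary random numbers. By Jensen's inequality, its conditional expectation given the data obeys the same bounds. Theorem 3.2 covers randomized estimators.

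### 3.1. Main strategy

The central step is a bound for one window with leading constant one. Put $\omega=\|S\|\sqrt{m/n}$, and write $1-T$ for the matrix with entries $1-T_{ij}$.

**Theorem 3.4.** *For each $L\ge9$ there are $\tau_L,c_L\in(0,1/2]$ with the following property. Suppose that $\tau=\tau_L$, $1/c_L\le m\le c_Ln$, $S\ne0$ and $\|\Theta\|_{\ell_1}\le\omega$. Then with probability at least $1-e^{-c_Lm}$,*
$$
\|\hat\Theta-\Theta\|\le\min_T\big\{\omega s_T+\|(1-T)\circ\Theta\|_{\ell_1}\big\}+10\,\omega/L .
$$

It follows that $\hat\Sigma_{k,L}$ has error $R_n(\Sigma)+o(r_n)$ over a growing range of block sizes $k$. This is why selecting $k$ loses nothing in the constant.

Theorem 3.4 combines two inequalities. The first shows that $\Theta$ is small on the complement of the subspace found in step (c). The second turns this into an estimate of the whole matrix.

To state them, fix $L$. An event holds *with high probability* if, for every sufficiently small $\tau$, there is $c>0$ such that it fails with probability at most $e^{-cm}$ whenever $1/c\le m\le cn$. The bound on $\tau$ and the constant $c$ must be uniform over the underlying matrices. We write $\Xi=o_*(1)$ if, for each fixed $\varepsilon>0$, $\|\Xi\|\le\varepsilon$ with high probability. Finite intersections of such events again hold with high probability.

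### 3.2. Subspace inequality

Call a deterministic symmetric $m\times m$ matrix $A$ *diffuse* if $\|A\|\le C$ and $\|A\|_{\rm F}^2\le C\tau m$, with $C$ depending only on $L$. For a mask $T\ne0$ and a GOE matrix $\sqrt m\,G$, put $W=s_T^{-1}T\circ G$.

**Theorem 3.5.** *Let $A$ be diffuse and let $Y=A+W+o_*(1)$ be symmetric. Let $P_Y$ be the spectral projection of $Y$ for $\{y:|y|>2+L^{-3}\}$. Then*
$$
\operatorname{rank}(P_Y)/m=o_*(1),\qquad \|A(I-P_Y)\|\le1+1/L+o_*(1).
$$

The second bound survives any enlargement of the subspace. This is what allows step (c) to use all masks at once.

### 3.3. Completion inequality

**Theorem 3.6.** *For each $L\ge9$ there is $\delta_L>0$ such that the following holds in every dimension. Let $\Delta$ be symmetric with $\|\Delta\|\le1$, and let $P$ be an orthogonal projection. If $\|\hat D_j-P\Delta^jP\|\le\delta_L$ for $1\le j\le J$, then the output of step (d) satisfies*
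$$
\|\hat B-\Delta\|\le\|\Delta(I-P)\|+6/L .
$$

## 4. Discussion

The quantity $r_n$ has a simple description. It is the largest value of $\int K$ over even functions $K\ge0$ on $\mathbb R$ with $\int K^2\le M_0^2/n$ and $\int_{|x|>y}K\le My^{-\alpha}$ for all $y>0$. The first constraint is the threshold below which a covariance pattern with randomly signed variables cannot be reliably detected. The second is bandability. The extremal function is proportional to $\min\{1,(a/|x|)^{\alpha+1}\}$, and it serves both as the taper in the upper bound and as the least favorable pattern.

Extremal problems of this kind also give exact constants for function estimation in the supremum norm (Donoho, 1994). For exact constants under adaptation in that setting, see Tsybakov (1998).

The results have limits. We assume Gaussian data, and outside (1.2) we claim optimality only of the rate. Theorem 3.3 separates the minimax constant from $\kappa^2$ but does not evaluate it. Finally, $L_j$ grows very slowly, so we make no claim about performance at moderate sample sizes.

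## 5. Proofs

We prove Theorems 3.5, 3.6 and 3.4 first, and then the main results. Three technical lemmas are proved at the end. Besides Gaussian concentration, we use the following known facts.

**(F1)** (Cai and Yuan, 2012, Theorem 3.4.) If the rows and columns of a matrix are partitioned in the same way, its norm is at most the norm of the matrix of block norms. In particular, $\|T\circ A\|\le L\|A\|$ for every mask.

**(F2)** (Davidson and Szarek, 2001.) For $n$ independent Gaussian vectors in $\mathbb R^d$ with covariance $S$, with probability at least $1-2e^{-x}$,
$$
\|\bar S-S\|\le\|S\|(2\varepsilon+\varepsilon^2),\qquad\varepsilon=(\sqrt d+\sqrt{2x})/\sqrt{n-1}.
$$

**(F3)** (Bandeira and van Handel, 2016, Theorem 1.1.) Let $W$ be a symmetric $m\times m$ matrix with independent $N(0,b_{ij}^2)$ entries for $i\ge j$. For $0<\varepsilon\le1/2$,
$$
\mathbb E\|W\|\le(1+\varepsilon)\Big\{2\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\frac{6\max_{ij}|b_{ij}|\sqrt{\log m}}{\sqrt{\log(1+\varepsilon)}}\Big\}.
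$$

### 5.1. Proof of Theorem 3.5

Let $\mathsf W$ be the adjacency operator of the path on $\{0,1,2,\dots\}$. Put $\Pi=e_0e_0^{\sf T}$ and $\mathsf W_\theta=\mathsf W+\theta\Pi$. The numbers $e_0^{\sf T}\mathsf W^je_0$ are the moments of the semicircle law.

The spectrum of $\mathsf W_\theta$ is $[-2,2]$ together with, when $|\theta|>1$, the simple eigenvalue $\theta+1/\theta$. Its unit eigenvector $u_\theta$ is proportional to $(\theta^{-i})_{i\ge0}$, so
$$
(e_0^{\sf T}u_\theta)^2=1-\theta^{-2}.\tag{5.1}
$$

**Lemma 1.** *We have $\|W\|\le2+o_*(1)$. Let $V$ be a deterministic matrix with at most $C\sqrt\tau\,m$ orthonormal columns, and let $A=V\operatorname{diag}(\theta_i)V^{\sf T}$ with $|\theta_i|\le C$. For every fixed noncommutative polynomial $q$,*
$$
V^{\sf T}q(W,A,VV^{\sf T})V=\operatorname{diag}\big(e_0^{\sf T}q(\mathsf W,\theta_i\Pi,\Pi)e_0\big)+o_*(1).
$$

Set to zero the eigenvalues of the diffuse matrix $A$ that are below $\tau^{1/4}$ in modulus. This changes $A$ by $o_*(1)$ and leaves rank at most $C\sqrt\tau\,m$. We may therefore assume that $A$ has the form in Lemma 1.

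With high probability, $\|Yx\|\le(2+L^{-3})\|x\|$ for all $x\in\ker A$. Then $\ker A$ meets the range of $P_Y$ only at zero, so $\operatorname{rank}P_Y\le\operatorname{rank}A$. This proves the first claim.

Take a continuous $f:\mathbb R\to[0,1]$ that equals $1$ for $|y|\le2+L^{-3}$ and $0$ for $|y|\ge2+2L^{-3}$. Then $I-P_Y\preceq f(Y)$. Uniform approximation of $f$ by polynomials on a bounded interval, followed by Lemma 1, gives
$$
\|A(I-P_Y)\|^2\le\|Af(Y)A\|\le\max_i\theta_i^2\,e_0^{\sf T}f(\mathsf W_{\theta_i})e_0+o_*(1).
$$
If $|\theta_i|\le1+1/L$, the $i$th term is at most $(1+1/L)^2$. Otherwise $|\theta_i+1/\theta_i|\ge2+1/(L^2+L)\ge2+2L^{-3}$. Thus $f$ vanishes at this eigenvalue, and the term is at most $1$ by (5.1). ∎

### 5.2. Proof of Theorem 3.6

Put $\eta=1/L$, $N=L^2$ and $r=\|\Delta Q\|\le1$. Let $\Delta_{ab}$ be the blocks of $\Delta$ with respect to the ranges of $P$ and $Q$. For $\rho>r$, set
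$$
B_\rho^\infty=\Delta_{11}+\Delta_{12}\Delta_{22}(\rho^2-\Delta_{22}^2)^{-1}\Delta_{21},
$$
extended by zero. The lower right block of $\rho I\pm(\Delta-B^\infty_\rho)$ is positive definite. For both signs, its Schur complement is
$$
\rho\{I-\Delta_{12}(\rho^2-\Delta_{22}^2)^{-1}\Delta_{21}\}.
$$
This is positive semidefinite because $\Delta_{21}\Delta_{12}+\Delta_{22}^2\preceq r^2I$. Hence $\|\Delta-B_\rho^\infty\|\le\rho$.

Choose a grid point $\rho\in[r+\eta,r+2\eta]$. The matrix $B_\rho$ in (2.1) truncates the geometric series for $B_\rho^\infty$, so
$$
\|B_\rho-B^\infty_\rho\|\le\sum_{i>N}(1+\eta)^{-2i}\le (L/2)4^{-L}\le\eta .
$$
It follows that $\|H_\rho\|\le(r+3\eta)^{2N}$.

Polynomials are Lipschitz on norm-bounded sets, with constants free of the dimension. For small $\delta_L$ we thus have $\|\hat B_\rho-B_\rho\|\le\eta$ and $\|\hat H_\rho-H_\rho\|\le\eta^{2N}/2$ at every grid point. The choice of $\hat\rho$ then gives $\|H_{\hat\rho}\|\le(r+4\eta)^{2N}$.

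Let $\Lambda=\|\Delta-B_{\hat\rho}\|$, and let $x$ be a unit eigenvector with eigenvalue $\pm\Lambda$. Since $QB_{\hat\rho}=0$, we have $\Lambda\|Qx\|=\|Q\Delta x\|\le r$. Also $\|H_{\hat\rho}\|\ge\Lambda^{2N}\|Px\|^2$. If $\Lambda>r+5\eta$, these inequalities give the contradiction
$$
1\ge\Big(\frac{\Lambda}{r+4\eta}\Big)^{2N}\Big(1-\frac{r^2}{\Lambda^2}\Big)\ge\Big(1+\frac{2L}5\Big)\frac5{L+5}>1 .
$$
So $\Lambda\le r+5\eta$, and $\|\hat B-\Delta\|\le r+6\eta$. ∎

### 5.3. Proof of Theorem 3.4

**Lemma 2.** *Suppose that $\|\Theta\|_{\ell_1}\le\omega$. On a suitable probability space there are GOE matrices $\sqrt m\,G_g$ such that the tuples $(\bar S_g,N_g,N_g',G_g)$ are independent over $g$, and*
$$
\hat\omega/\omega=1+o_*(1),\qquad Z_g=\Theta/\omega+\nu_g\,O\circ G_g+o_*(1).
$$
*The remainders do not involve $\tau$.*

*Large entries.* Let $\Gamma$ be obtained from $\Theta/\omega$ by the thresholding rule of step (b), and put $\Delta=\Theta/\omega-\Gamma$. Then $|\Delta_{ij}|\le\min(\tau,|\Theta_{ij}|/\omega)$, so $\|\Delta\|_{\ell_1}\le1$ and $\|\Delta\|_{\rm F}^2\le\tau m$.

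By Lemma 2 and a union bound, all entries of $Z_0-\Theta/\omega$ are at most $\tau^2$ in modulus with high probability. On this event the entries of $\hat\Gamma-\Gamma$ obey the same bound, and they vanish unless $|\Theta_{ij}|/\omega>\tau/2$. Each row has at most $2/\tau$ such positions, so $\|\hat\Gamma-\Gamma\|\le2\tau$. Therefore
$$
\hat\Gamma=\Gamma+o_*(1),\qquad Y_g=Y_g^0+o_*(1),\quad\text{where }Y_g^0=\Delta+\nu_gO\circ G_g .\tag{5.2}
$$

*The subspace.* For $T\ne0$, the matrix $T\circ\Delta/(\nu_0s_T)$ is diffuse. By (F1) and (5.2), Theorem 3.5 applies to $T\circ Y_0/(\nu_0s_T)$. The number of masks depends only on $L$, so $\operatorname{rank}(P)/m=o_*(1)$. Since $(1+1/L)\nu_0\le1+3/L$, we get for every mask
$$
\|\Delta Q\|\le\|(T\circ\Delta)Q\|+\|(1-T)\circ\Delta\|\le s_T+\frac3L+\frac{\|(1-T)\circ\Theta\|_{\ell_1}}\omega+o_*(1).\tag{5.3}
$$
For $T=0$ this bound is immediate.

*The moments.* With high probability all $\|Y_g^0\|$ are bounded by a constant depending on $L$. Hence
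$$
\hat D_j-P\Delta^jP=\sum_{g=1}^j\nu_g\,(PY_1^0\cdots Y^0_{g-1})(O\circ G_g)(\Delta^{j-g}P)+o_*(1).
$$
In each summand the outer factors are independent of $G_g$ and have rank at most $\operatorname{rank}P$.

For fixed unit vectors $x,y$, the variable $x^{\sf T}(O\circ G_g)y$ is centered Gaussian with variance at most $2/m$. If $U$ and $U'$ each have at most $d$ orthonormal columns, a union bound over $1/4$-nets gives
$$
\mathbb P\{\|U^{\sf T}(O\circ G_g)U'\|>\varepsilon\}\le2\cdot9^{2d}e^{-\varepsilon^2m/16}.
$$
Apply this conditionally on the outer factors. Since $\operatorname{rank}(P)/m=o_*(1)$, we obtain $\hat D_j=P\Delta^jP+o_*(1)$.

Theorem 3.6, (5.2) and $\hat\omega/\omega=1+o_*(1)$ now give $\|\hat\Theta-\Theta\|/\omega\le\|\Delta Q\|+6/L+o_*(1)$. Insert (5.3), and choose $\tau_L$ and $c_L$ so that the remainders total at most $1/L$ with the stated probability. ∎

### 5.4. Proof of Theorem 3.1

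Here $C$ may depend on $\alpha,M_0,M$.

#### 5.4.1. The optimal taper

Put
$$
a=\Big(\frac{\alpha^2(\alpha+1)M^2n}{(2\alpha+1)M_0^2}\Big)^{1/(2\alpha+1)},\qquad t_a(x)=\min\{1,(a/x)^{\alpha+1}\},\qquad h=\frac{\alpha M}{2a^{\alpha+1}}.
$$
We have $r_n=(\alpha+1)Ma^{-\alpha}$, $\int_0^\infty t_a=a(\alpha+1)/\alpha$ and $\int_0^\infty t_a^2=2a(\alpha+1)/(2\alpha+1)$. Consequently
$$
2h\int_0^\infty t_a=r_n,\qquad 2h^2\int_0^\infty t_a^2=\frac{M_0^2}n,\qquad M_0\Big(\frac2n\int_0^\infty t_a^2\Big)^{1/2}=\frac{2\alpha\,r_n}{2\alpha+1}.\tag{5.4}
$$
For $\Sigma\in\mathcal C_\alpha$,
$$
\sum_j\big(1-t_a(|i-j|)\big)|\sigma_{ij}|=\int_a^\infty|t_a'(x)|\sum_{j:|i-j|\ge x}|\sigma_{ij}|\,dx\le\int_a^\infty|t_a'(x)|Mx^{-\alpha}dx=\frac{r_n}{2\alpha+1}.\tag{5.5}
$$
Thus $R_n(\Sigma)\le r_n$.

#### 5.4.2. A fixed block size

The matrix $L^{-1}\sum_{\rm windows}\Theta$ multiplies the block $I_u\times I_v$ of $\Sigma$ by $1-|u-v|/L$ if $2\le|u-v|\le L-2$, and by zero otherwise. The weight lost is at most $2L^{-1/2}$ when $2\le|u-v|\le\sqrt L+1$, and these blocks have $|i-j|>k$. More distant blocks have $|i-j|>\sqrt L\,k$.

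The windows split into $L$ families, each consisting of disjoint windows. Therefore
$$
\|\hat\Sigma_{k,L}-\Sigma\|\le\max_{\rm windows}\|\hat\Theta-\Theta\|+\|(\bar\Sigma-\Sigma)^{\rm c}\|+M(2L^{-1/2}+L^{-\alpha/2})k^{-\alpha}.\tag{5.6}
$$
By (F1), the middle term is at most three times the largest error on a principal submatrix indexed by $I_u\cup I_{u+1}$. For $\ell\le k\le n$, (F2) with $x=6\ell$ bounds it by $C\sqrt{k/n}$, except with probability $O(n^{-6})$.

Given a nonincreasing $t$, use the mask
$$
T_{(d)}=L^{-1}\lceil L\,t((d-1)k)\rceil,\qquad d\ge2.\tag{5.7}
$$
Then $T_{ij}\ge t(|i-j|)$ wherever $O_{ij}=1$. By Minkowski's inequality,
$$
\sqrt m\,s_T\le\Big(2\int_0^\infty t^2\Big)^{1/2}+\sqrt{k/L}.\tag{5.8}
$$
Every window has $M_0^{-1}\le\|S\|\le\|\Sigma\|$ and $\|\Theta\|_{\ell_1}\le Mk^{-\alpha}$. So the bound of Theorem 3.4 is at most $R_n(\Sigma)+C\sqrt{k/n}$.

Now suppose that $k\log^2L\ge k_*$. Then $k^{-\alpha}\le(\log L)^{2\alpha+1}\sqrt{k/n}$. For all $L$ at least some integer $L_*=L_*(\alpha,M_0,M)>9$, it follows that $\|\Theta\|_{\ell_1}\le\omega$ in every window, and that the last term of (5.6) is at most $\sqrt{k/n}$.

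#### 5.4.3. The selected block size

Consider the main case of Section 2.3, with $n$ large. Let $j_1$ be the least $j\in\mathcal K$ with $L_j\ge L_*$ and $k_j\log^2L_j\ge k_*$. It exists because the largest element of $\mathcal K$ qualifies.

By (2.2), each $j\in\mathcal K$ has $81\ell/c_{L_j}\le L_jk_j\le c_{L_j}n$. Apply Theorem 3.4 and take a union bound over windows and block sizes. With probability $1-O(n^{-3})$,
$$
\|\hat\Sigma_j-\Sigma\|\le R_n(\Sigma)+\frac{C_1z_j}{\sqrt{\log L_j}}\qquad\text{for all }j\in\mathcal K,\ j\ge j_1.\tag{5.9}
$$
The constant $C_1$ does not depend on $L_*$, so we may assume $\sqrt{\log L_*}\ge4C_1$.

If $\hat\jmath\le j_1$, the selection rule gives $\|\hat\Sigma_{\hat\jmath}-\Sigma\|\le R_n(\Sigma)+2z_{j_1}$. If $\hat\jmath>j_1$, then $\hat\jmath-1$ was rejected, so some $j'\ge\hat\jmath$ satisfies
$$
z_{j'}<\|\hat\Sigma_{\hat\jmath-1}-\hat\Sigma_{j'}\|\le2r_n+z_{j'}/2 .
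$$
Then $z_{\hat\jmath}\le z_{j'}<4r_n$, which we insert in (5.9). In both cases,
$$
\|\hat\Sigma_{\hat\jmath}-\Sigma\|\le R_n(\Sigma)+\frac{4C_1r_n}{\sqrt{\log L_{j_1}}}+2z_{j_1}.\tag{5.10}
$$

If $L_{j_1-1}<L_*$, then $j_1$ is bounded and $z_{j_1}^2\le C\ell/n$. Otherwise $k_{j_1-1}\log^2L_{j_1-1}<k_*$, which gives $z_{j_1}^2\le Cr_n^2/\log L_{j_1}$. Hence (5.10) is always at most $C(r_n+\sqrt{\log p/n})$.

If $\log p=o(k_*)$, then $2^{j_1}\log^2L_{j_1}\ge k_*/\ell\to\infty$. Thus $j_1\to\infty$ and $L_{j_1}\to\infty$, and (5.10) becomes $R_n(\Sigma)+o(r_n)$.

#### 5.4.4. Bounding the risk

Suppose that $\log n<p\le n/\log n$. For large $n$, (F2) with $x=3p$ gives $\|\bar\Sigma-\Sigma\|\le7\|\Sigma\|\sqrt{p/n}$ with probability at least $1-2n^{-3}$. The threshold in the first safeguard is then at least $2\|\bar\Sigma-\Sigma\|$. So this safeguard never increases the error, and it leaves an error of at most $C\sqrt{p/n}$. If $p>n/\log n$, the bound $C\sqrt{p/n}$ already follows from (5.10).

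On these events the second safeguard is inactive for large $n$. Their complement contributes at most $(n+M_0)^2O(n^{-3})=O(1/n)$ to the risk. This proves both assertions in the main case.

It remains to check the extreme cases, for large $n$.

- If $\log p>n$, the risk is at most $M_0^2$, which gives (1.1).
- If $p\le\log n$, then $\hat\Sigma=\bar\Sigma$. Its risk is $O(p/n)=o(r_n^2)$.
- If $\ell>n/\log^2n$ and $\log p\le n$, then (F1) and integration of (F2) bound the risk by $C(\ell/n+\ell^{-2\alpha})\le C\log p/n$.

The first and third cases eventually do not occur when $\log p=o(k_*)$. For bounded $n$, either $\log p>n$ or $p$ is bounded, and (1.1) holds after enlarging $C$. ∎

### 5.5. Proof of Theorem 3.2

Fix $\gamma\in(0,1)$ and $\lambda\in(M_0^{-1},M_0)$ with $\vartheta=\gamma M_0/\lambda<1$. Fix $L$ and put $k=\lceil a/\sqrt L\rceil$, so that $Lk\le p$ for large $n$. Define
$$
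K_{ij}=\gamma h\,t_a\big((|u-v|+1)k\big)\qquad(i\in I_u,\ j\in I_v,\ 1\le u,v\le L),
$$
and $K_{ij}=0$ elsewhere. For $\xi\in\{\pm1\}^p$, put $K_\xi=(\xi_i\xi_jK_{ij})$ and $\Sigma_\xi=\lambda I+K_\xi$.

*The parameter set.* Since $K_{ij}\le\gamma h\,t_a(|i-j|+1)$, (5.4) gives $\|K\|\le r_n$ and $\sum_jK_{ij}^2\le\gamma^2M_0^2/n$. For integers $x\ge1$,
$$
\sum_{j:|i-j|\ge x}K_{ij}\le2h\int_x^\infty t_a\le Mx^{-\alpha}.
$$
Thus every $\Sigma_\xi$ lies in $\mathcal C_\alpha$ for large $n$. Evaluating $K$ at the normalized indicator of $\{1,\dots,Lk\}$ gives
$$
\|K_\xi\|=\|K\|\ge\gamma hk\sum_{|d|<L}\Big(1-\frac{|d|}L\Big)t_a\big((|d|+1)k\big).
$$
By convergence of Riemann sums and (5.4), the right side divided by $r_n$ tends to $\gamma$ as $n\to\infty$ and then $L\to\infty$.

*The second moment.* Let $\mathbb P_0$ be the law of the sample under $N(0,\lambda I)$. Let $\mathbb P_1$ be the uniform mixture over $\xi$ of its laws under $N(0,\Sigma_\xi)$. Write $K/\lambda=UAU^{\sf T}$, where the columns of $U$ are the normalized indicators of $I_1,\dots,I_L$. Then
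$$
\sum_vA_{uv}^2\le\vartheta^2k/n,\qquad\|A\|^2\le Lk/n\to0.
$$
For independent uniform $\xi,\xi'$, let $R$ be the diagonal matrix with entries $R_u=k^{-1}\sum_{i\in I_u}\xi_i\xi_i'$. Gaussian integration gives
$$
\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2=\mathbb E\det(I-\lambda^{-2}K_\xi K_{\xi'})^{-n/2}=\mathbb E\det\big(I-(AR)^2\big)^{-n/2}.
$$
We have $\operatorname{tr}(AR)^2=\sum_{u,v}A_{uv}^2R_uR_v\le\vartheta^2(k/n)\|R\|_{\rm F}^2$. For $i\ge2$, we have $|\operatorname{tr}(AR)^{2i}|\le\|A\|^{2i}\|R\|_{\rm F}^2$. Expanding the logarithm, for large $n$,
$$
-\frac n2\log\det\big(I-(AR)^2\big)\le\frac12\Big(\vartheta^2+\frac{L^2k}n\Big)\sum_{u=1}^LkR_u^2 .
$$
The $R_u$ are independent. The inequality $\cosh y\le e^{y^2/2}$ implies $\mathbb E e^{xkR_u^2/2}\le(1-x)^{-1/2}$ for $0\le x<1$. The second moment is therefore at most $(1-\vartheta^2-o(1))^{-L/2}$, which is bounded in $n$.

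*Conclusion.* By (3.1) and the Cauchy–Schwarz inequality, $\mathbb P_1\{\|\tilde\Sigma-\lambda I\|>\varepsilon r_n\}\to0$ for each $\varepsilon>0$. Hence
$$
\max_\xi\mathbb E_\xi\|\tilde\Sigma-\Sigma_\xi\|^2\ge(1-o(1))(\|K\|-\varepsilon r_n)_+^2 .
$$
Divide by $r_n^2$, and let $n\to\infty$, $\varepsilon\to0$, $L\to\infty$ and $\gamma\to1$ in this order. ∎

### 5.6. Proof of Theorem 3.3

For continuous $f$ and $b>0$, define
$$
\Phi(f,b)=\sup_{\theta\in\mathbb R}\max_\pm\|f(\mathsf W_\theta)-(\theta\pm b)\Pi\|.
$$
This quantity is $1$-Lipschitz in $b$.

**Lemma 3.** *For each $b>0$ there is a continuous $f$ with $\Phi(f,b)<1+b$.*

*Transfer to random matrices.* Fix $f$ and $b$. Let $A$ and $B$ be diffuse with $\|B\|\le b$, and let $Y=A+W+o_*(1)$ be symmetric. We claim that
$$
\|f(Y)-A-B\|\le\Phi(f,b)+o_*(1).\tag{5.11}
$$

Truncate the small eigenvalues of $A$ and $B$ as in Section 5.1. Choose $V$ as in Lemma 1, with columns spanning the ranges of both matrices. Then $-bVV^{\sf T}\preceq B\preceq bVV^{\sf T}$. By polynomial approximation, it suffices to prove $\|H\|\le\rho+o_*(1)$ for each polynomial $q$ and each sign, where
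$$
H=q(A+W)-A\pm bVV^{\sf T},\qquad \rho=\sup_{|\theta|\le C}\max_\pm\|q(\mathsf W_\theta)-(\theta\pm b)\Pi\|.
$$

The operators defining $\rho$ are finite-rank perturbations of $q(\mathsf W)$, so they share its essential spectrum. Thus $\rho\ge\sup_{[-2,2]}|q|$, and $\|q(W)\|\le\rho+o_*(1)$.

The matrix $H-q(W)$ is a finite sum of terms $U_jV^{\sf T}W^j$, with $\|U_j\|$ bounded with high probability. Lemma 1 gives
$$
\|V^{\sf T}W^jH^l\|^2=\|V^{\sf T}W^jH^{2l}W^jV\|\le4^j\rho^{2l}+o_*(1).
$$
So $\|(H-q(W))H^l\|\le C'\rho^l+o_*(1)$ for each fixed $l$, with $C'$ independent of $l$. The identity
$$
H^N=q(W)^N+\sum_{l=0}^{N-1}q(W)^{N-1-l}(H-q(W))H^l
$$
now yields $\|H\|^N\le\rho^N+C'N\rho^{N-1}+o_*(1)$. Taking $N$ large proves (5.11).

*The estimator.* Let $b=1/(2\alpha)$, and take $f$ from Lemma 3. Fix a large $L$, put $k=\lceil a/\log L\rceil$, and let $T$ be the mask (5.7) for $t_a$.

In step (a), replace each $\|\bar S_g\|$ by $\max(M_0,\|\bar S_g\|)$. The proofs of Lemma 2 and (5.2) then apply with $\omega=M_0\sqrt{m/n}$, and $\|\Theta\|_{\ell_1}\le\omega$ holds for large $L$. Replace steps (c) and (d) by
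$$
\hat B=\nu f(T\circ Y_0/\nu),\qquad\nu=\nu_0s_T.
$$
Combine the windows as before, and replace the result by zero if its norm exceeds $n$.

Write $\varepsilon_L$ for deterministic terms that vanish as $n\to\infty$ and then $L\to\infty$. By (5.8), the bound $ms_T^2\ge2\int_k^{(L/2-1)k}t_a^2$, and (5.4),
$$
\omega\nu=(1+\varepsilon_L)\,r_n/(1+b).
$$
The matrices $A=T\circ\Delta/\nu$ and $B=(1-T)\circ\Delta/\nu$ are diffuse, and $\|B\|\le b+\varepsilon_L$ by (5.5). Put $\gamma_\alpha=\Phi(f,b)/(1+b)<1$. For a sufficiently small fixed $\tau$, (5.11) gives
$$
\|\hat\Theta-\Theta\|\le(\gamma_\alpha+\varepsilon_L)\,r_n
$$
with probability at least $1-e^{-cm}$. Since $\ell=o(m)$, this holds in all windows with probability $1-O(n^{-3})$. With the same probability, the other two terms of (5.6) are at most $\varepsilon_Lr_n$. The exceptional event contributes $O(1/n)$ to the risk. Let $n\to\infty$ and then $L\to\infty$. ∎

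### 5.7. Proof of Lemma 1

The variances of the entries of $W$ are at most $L^3/m$ and sum to one in each row. As a function of standard Gaussian variables, $W$ is $\sqrt{2L^3/m}$-Lipschitz in the Frobenius norm. The norm bound follows from (F3) and Gaussian concentration.

By Wick's formula, the moments $m^{-1}\mathbb E\operatorname{tr}W^j$ converge to those of the semicircle law. Indeed, each noncrossing pairing contributes $1+O(1/m)$, and every other pairing contributes $O(1/m)$. So the mean spectral distribution converges weakly to that law.

Let $\psi(y)=\max(-3,\min(y,3))$ and $\phi=\psi^j$. The law of $W$ is invariant under conjugation by diagonal sign matrices. It is also invariant under a transitive permutation group, generated by cyclic shifts of the intervals and permutations within them. Hence $\mathbb E\phi(W)$ is a multiple of $I$, and the multiple tends to $e_0^{\sf T}\mathsf W^je_0$.

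The map $W\mapsto\phi(W)$ is Lipschitz in the Frobenius norm, with the Lipschitz constant of $\phi$. If $V$ has $d$ columns, Gaussian concentration and a $1/4$-net give
$$
\mathbb P\{\|V^{\sf T}(\phi(W)-\mathbb E\phi(W))V\|>\varepsilon\}\le2\cdot9^de^{-c\varepsilon^2m},\qquad c=c(L,j).
$$
Here $d\le C\sqrt\tau\,m$, and $\phi(W)=W^j$ with high probability. Therefore $V^{\sf T}W^jV=(e_0^{\sf T}\mathsf W^je_0)I+o_*(1)$.

For a monomial $q$, the matrix $V^{\sf T}q(W,A,VV^{\sf T})V$ is a product of factors $V^{\sf T}W^jV$ and $\operatorname{diag}(\theta_i)$. The number $e_0^{\sf T}q(\mathsf W,\theta\Pi,\Pi)e_0$ is the same product of factors $e_0^{\sf T}\mathsf W^je_0$ and $\theta$. The lemma follows by linearity. ∎

### 5.8. Proof of Lemma 2

Let $\lambda=\|S\|$, or $\lambda=M_0$ for the variant in Section 5.6. By scaling, assume $\lambda=1$. We treat the groups independently.

By the Bartlett decomposition, we may write
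$$
n_g\bar S_g=S^{1/2}(\sqrt{n_g}I+U+D)(\sqrt{n_g}I+U+D)^{\sf T}S^{1/2}.
$$
Here $U$ is strictly lower triangular with independent $N(0,1)$ entries, and $D$ is diagonal with $D_{ii}=\chi_{n_g-i+1}-\sqrt{n_g}$.

A net argument gives $\|U\|\le C\sqrt m$ with high probability. Since $|\mathbb ED_{ii}|\le1+m/\sqrt{n_g}$, Gaussian concentration gives $D/\sqrt m=o_*(1)$. Add independent $N(0,2)$ diagonal entries to $U+U^{\sf T}$ to obtain a GOE matrix $N''$. The added diagonal, divided by $\sqrt m$, is also $o_*(1)$. Hence
$$
\sqrt{n_g/m}\,(\bar S_g-S)=m^{-1/2}S^{1/2}N''S^{1/2}+o_*(1).
$$
In particular $\bar S_g=S+o_*(1)$, which gives the claim about $\hat\omega$.

Put $E=S^{1/2}$ and $F=(I-S)^{1/2}$. For positive semidefinite matrices, $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$. Thus $E_g=E+o_*(1)$ and $F_g=F+o_*(1)$. The matrix in braces in step (a) therefore equals $S+\sqrt{m/n_g}\,(G_g+o_*(1))$, where
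$$
\sqrt m\,G_g=\begin{pmatrix}E&F\end{pmatrix}\begin{pmatrix}N''&N_g\\N_g^{\sf T}&N_g'\end{pmatrix}\begin{pmatrix}E\\F\end{pmatrix}.
$$
The middle matrix is GOE and $E^2+F^2=I$. By orthogonal invariance, $\sqrt m\,G_g$ is GOE. Finally, apply the mask $O$ and divide by $\hat\omega$, using (F1), $\|\Theta\|\le\omega$ and $\sqrt{n/n_g}\to\nu_g$. ∎

### 5.9. Proof of Lemma 3

Put $e(f,\theta)=\max_\pm\|f(\mathsf W_\theta)-(\theta\pm b)\Pi\|$, which is convex in $f$. We mix two functions.

For $\delta>0$, let $f_\delta$ be odd, zero on $[-2,2]$, and given by $f_\delta(\theta+1/\theta)=\theta\min\{1,(\theta-1)/\delta\}$ for $\theta>1$. If $|\theta|\le1+\delta$, then $e(f_\delta,\theta)\le|\theta|+b$. If $|\theta|\ge1+\delta$, then $f_\delta(\mathsf W_\theta)=\theta u_\theta u_\theta^{\sf T}$. By (5.1), on the span of $u_\theta$ and $e_0$, the operator $\theta u_\theta u_\theta^{\sf T}-(\theta\pm b)\Pi$ has trace $\mp b$ and determinant $-1\mp b/\theta$. Hence
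$$
e(f_\delta,\theta)=b/2+\big(b^2/4+1+b/|\theta|\big)^{1/2}<1+b .
$$

Next let $g(y)=y-\psi(y)/2$, with $\psi$ as in Section 5.7. Then $e(g,\theta)\le b+7/2$ for all $\theta$. For $|\theta|=1$ we have $g(\mathsf W_\theta)=\mathsf W_\theta/2$, so
$$
e(g,\theta)=\tfrac12\Big(1+2b+\frac1{1+2b}\Big)<1+b .
$$
By continuity, there is $c\in(0,1/2)$ such that $e(g,\theta)\le1+b-c$ on $\mathcal N=\{\theta:||\theta|-1|\le c\}$.

Outside $\mathcal N$, the bounds above give $e(f_\delta,\theta)\le1+b-c'$ for all $\delta\le c$, with $c'>0$ independent of $\delta$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)(1+b-c')+\varepsilon(b+7/2)<1+b$. Put $\delta=\varepsilon c/2$ and $f=(1-\varepsilon)f_\delta+\varepsilon g$. Outside $\mathcal N$, the choice of $\varepsilon$ keeps $e(f,\theta)$ uniformly below $1+b$. On $\mathcal N$, we have $e(f,\theta)\le1+b+\delta-\varepsilon c=1+b-\varepsilon c/2$. ∎
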